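# Eliminating Edge Features from the Fused Network Gromov-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Transport compares weighted graphs through the Gromov-Wasserstein (GW) distance. The Fused Network Gromov-Wasserstein (FNGW) distance extends this comparison to directed graphs with node and edge features. We ask whether the extension can be simulated by ordinary GW after re-encoding each graph on its own. We show that it can. With $S$ node features and $T$ edge features, making $S+O(T/\varepsilon^2)$ copies of each node produces undirected graphs with scalar weights whose GW distance is within a factor $1-\varepsilon$ of FNGW, whatever the sizes of the graphs. For the quadratic loss, the order $T/\varepsilon^2$ is optimal among all local encodings, linear or not. Node features can be encoded with no loss, whereas undirected edge features can be only if they lie on a line. For edge features in an arbitrary bounded metric space, we determine the optimal distortion exactly.

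## 1 Introduction

The Gromov-Wasserstein distance [1] compares two graphs through a coupling of their nodes that approximately preserves one real number per pair of nodes. It has been extended to asymmetric weights [2], to node features [3], and, by Yang, Labeau and d'Alché-Buc [4], to edge features. Their FNGW distance uses a single coupling to align all feature channels at once. Bauer, Mémoli, Needham and Nishino [5, 6] developed the geometry of networks with values in a general metric space. They absorb node features into the edge feature space and approximate general feature spaces by vector spaces. These reductions still end with multidimensional edge features.

This leaves a basic question, which to our knowledge has not been considered: *can FNGW be reduced to GW between undirected graphs with scalar weights?* Related reductions are known when nodes are matched by bijections. Multilayer isomorphism reduces to colored graph isomorphism [7], and node colors can be removed from some graph distances by gadgets that depend on the graph size [8]. For couplings, the bipartite encoding of hypernetworks in [9] is Lipschitz but identifies distinct objects, which leads its authors to restrict the admissible couplings.

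The difficulty is consistency. If different channels are placed on different copies of the node set, each copy may choose its own coupling. Joining the copies of a node by edges does not prevent this, since such edges carry vanishing mass in a large graph.

We use no such edges. Instead, each channel is spread along its own expander on the set of copies, and the *average* of the couplings turns out to be almost as good as the whole family. Using expanders to keep copies consistent goes back to Papadimitriou and Yannakakis [10], who place equality constraints on the expander edges. The closest arguments about couplings are those of Pikhurko [11] and of Breitung, Gervens and Grohe [12]. They extract one bijection from a mixture of bijections, losing factors $3$ and $2$ in edit distance.

**Summary of contributions:**

- We reduce FNGW to GW with multiplicative error $\varepsilon$, uniformly in the graph sizes, and decode couplings explicitly (Theorem 2.5). For categorical edge labels, the output can be a simple unlabeled graph (Proposition 2.7).
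- We prove a matching lower bound of order $T/\varepsilon^2$ on the number of copies, and characterize when a lossless encoding exists (Theorem 3.1, Corollary 3.2).
- For a general edge feature space, we show that the optimal distortion equals the distortion of that space in finite-dimensional $\ell_q$ (Theorem 3.3).

**Notations:** We write $[n]=\{1,\dots,n\}$. The set $\Sigma_n$ consists of the positive probability vectors on $[n]$, and $\Pi(\boldsymbol p,\tilde{\boldsymbol p})$ is the set of couplings. The Euclidean, operator and nuclear norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For an orthogonal projection $P$, we put $P^\perp=I-P$.

## 2 Lifts of the Fused Network Gromov-Wasserstein Distance

We first define the distances and the encodings, and then give the reduction. All proofs are in Appendix A.

**Definition 2.1 (FNGW Distance).** Fix $q\in[1,\infty)$, a bounded set $\Psi\subset\mathbb R^S$ with $S\ge0$, and a bounded metric space $(\Omega,d_\Omega)$. A *graph* is a triple $g=(F,E,\boldsymbol p)\in\Psi^n\times\Omega^{n\times n}\times\Sigma_n$, for any $n$. It is *undirected* if $E$ is symmetric. Set

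$$\mathcal E(g,\tilde g,\pi)=\sum_{i,j,k,l}\Big[\|F(i)-\tilde F(j)\|_q^q+d_\Omega\big(E(i,k),\tilde E(j,l)\big)^q\Big]\pi(i,j)\pi(k,l),$$

$$\mathrm{FNGW}(g,\tilde g)=\min_{\pi\in\Pi(\boldsymbol p,\tilde{\boldsymbol p})}\mathcal E(g,\tilde g,\pi).$$

For undirected graphs with real edge weights and no node features, we denote the same minimum by $\mathrm{GW}$.

**Remark 2.2.** The distance used in the algorithms of [4] is the Euclidean case with $q=2$. To see this, multiply each feature by the square root of its trade-off coefficient and append the structure matrix to $E$ as one more channel. The function $\mathrm{FNGW}^{1/q}$ is a pseudometric [5].

**Definition 2.3 (Lift).** A *lift* $\Lambda$ with $L$ *layers* consists of weights $\boldsymbol w\in\Sigma_L$ and arbitrary functions $f_{st}:\Psi^2\times\Omega^2\to\mathbb R$, for $s,t\in[L]$, with $f_{st}(a,a',z,z')=f_{ts}(a',a,z',z)$. It sends $g$ to the undirected graph $\Lambda g$ on $[n]\times[L]$ with masses $p_iw_s$ and edge weights

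$$C\big((i,s),(k,t)\big)=f_{st}\big(F(i),F(k),E(i,k),E(k,i)\big).$$

The lift is *$\varepsilon$-accurate* if, for all $g$ and $\tilde g$,

$$(1-\varepsilon)\,\mathrm{FNGW}(g,\tilde g)\le \mathrm{GW}(\Lambda g,\Lambda\tilde g)\le \mathrm{FNGW}(g,\tilde g).\tag{1}$$

Its *distortion* is its bi-Lipschitz distortion from $\mathrm{FNGW}^{1/q}$ to $\mathrm{GW}^{1/q}$. Up to rescaling the $f_{st}$, condition (1) says that the distortion is at most $(1-\varepsilon)^{-1/q}$.

**Example 2.4 (One Layer per Channel).** For undirected graphs, one could put channel $c$ inside layer $c$ and constants between layers. The lift is then unchanged, up to isomorphism, when the nodes are permuted in one channel only. This lift has infinite distortion.

**Theorem 2.5 (Elimination of Features).** *Let $\Omega$ be a bounded subset of $\ell_q^T$ and let $\varepsilon\in(0,1)$. There is an $\varepsilon$-accurate lift with uniform layer weights and*

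$$L\le S+81\,T\varepsilon^{-2}\quad\text{if }q\le2,\qquad L\le S+C_q\,T\varepsilon^{-2(q+1)}\quad\text{if }q>2.$$

*Moreover, Algorithm 1 turns any coupling $\Gamma$ of $\Lambda g$ and $\Lambda\tilde g$ into a coupling $\bar\pi$ satisfying $(1-\varepsilon)\,\mathcal E(g,\tilde g,\bar\pi)\le\mathcal E(\Lambda g,\Lambda\tilde g,\Gamma)$.*

The lift has $L=N+S$ layers. It uses $T$ disjoint $D$-regular directed expanders $H_1,\dots,H_T\subset[N]^2$, given by Lemma A.1. Put $\kappa=(L^2/(2ND))^{1/q}$ and $\kappa'=(L^2/(2N))^{1/q}$, and define

$$h\big((i,s),(k,t)\big)=h\big((k,t),(i,s)\big)=\begin{cases}\kappa\,E_c(i,k)&\text{if }(s,t)\in H_c,\\ \kappa'F_c(i)&\text{if }s\le N,\ t=N+c.\end{cases}$$

Set $h=0$ on all remaining pairs. Let $R>0$ bound the difference of any two possible values of $h$. The edge weights are

$$C\big((i,s),(k,t)\big)=3R(s+t)+h\big((i,s),(k,t)\big).\tag{2}$$

> **Algorithm 1: Decoding a GW Coupling**
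>
> **Input:** a coupling $\Gamma$ of $\Lambda g$ and $\Lambda\tilde g$.
>
> 1. Delete all mass that joins different layers.
> 2. In each layer, couple the two uncovered marginals by their normalized product. Call the result $\Gamma'$.
> 3. Set $\pi_s(i,j)=L\,\Gamma'((i,s),(j,s))$.
>
> **Output:** $\bar\pi=\frac1N\sum_{s\le N}\pi_s$.

Thus any approximation guarantee for GW passes to FNGW with a further factor $1/(1-\varepsilon)$. Likewise, any lower bound for GW, evaluated on the lifts, is a lower bound for FNGW.

Two special cases allow stronger conclusions. The first is the Fused Gromov-Wasserstein distance of [3].

**Proposition 2.6.** *If $\Omega\subset\mathbb R$, some lift with $S+1$ layers satisfies $\mathrm{GW}(\Lambda g,\Lambda\tilde g)=\mathrm{FNGW}(g,\tilde g)$ for all undirected $g,\tilde g$.*

The second covers categorical edge labels, such as bond types.

**Proposition 2.7.** *Let $q=1$, $S=0$, $\Omega=\{0,1\}^T\subset\ell_1^T$ and $\varepsilon\in(0,1)$. Some lift with uniform layer weights has distortion at most $1/(1-\varepsilon)$ and outputs only adjacency matrices of simple graphs.*

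For uniform node masses, the target distance in Proposition 2.7 is the fractional edit distance of [11, 12].

## 3 Optimality of the Lifts

### 3.1 Number of Layers

The following bounds hold even if (1) is required only for undirected graphs without node features. No regularity of the $f_{st}$ is assumed.

**Theorem 3.1 (Lower Bounds).** *Let $q=2$, let $\Omega$ be a bounded subset of a Euclidean space, and let $\varepsilon\in(0,1)$. Every $\varepsilon$-accurate lift satisfies the following, where $c>0$ is an absolute constant.*

1. *If $\Omega$ has nonempty interior in $\mathbb R^T$ and $T\ge2$, then $L\ge\max\{T,\ cT/\varepsilon^2\}$.*
2. *If $\Omega$ contains three non-collinear points, then $L\ge c_\Omega/\varepsilon^2$, where $c_\Omega>0$ depends only on $\Omega$.*
3. *If $\Omega$ consists of $K$ one-hot vectors and $\varepsilon\le1/2$, then $L\ge c\log K$.*

For $S=0$, Theorem 2.5 matches the first two bounds up to their constants. The third is tight for fixed $\varepsilon$: the Johnson-Lindenstrauss lemma [13] followed by Theorem 2.5 gives $L=O(\varepsilon^{-4}\log K)$.

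A $0$-accurate lift is $\varepsilon$-accurate for every $\varepsilon$. Part 2 and Proposition 2.6 therefore give a dichotomy.

**Corollary 3.2.** *For $q=2$ and bounded Euclidean $\Omega$, a lift that preserves FNGW exactly on undirected graphs exists if and only if $\Omega$ lies on a line.*

### 3.2 General Edge Feature Spaces

Let $c_q(\Omega)\in[1,\infty]$ be the infimum of the distortions of embeddings of $\Omega$ into $\ell_q^T$, over all finite $T$.

**Theorem 3.3 (Optimal Distortion).** *For every $q\in[1,\infty)$ and every bounded metric space $\Omega$ with at least two points, the infimum of the distortions of all lifts equals $c_q(\Omega)$.*

Directedness, node features and the shared coupling thus contribute nothing to the optimal distortion. For $q\in\{1,2\}$ and $K$ edge labels with an arbitrary metric, it is $O(\log K)$ by [14], and this order is attained by expander metrics [15].

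## 4 Conclusion

Ordinary GW simulates FNGW to any multiplicative accuracy. For the quadratic loss and $T\ge2$ edge channels, the cost is $\Theta(T/\varepsilon^2)$ copies of each node. The reduction enlarges the graphs, so it serves to transfer guarantees and does not speed up the solver of [4].

Our lower bounds concern lifts. We do not know whether some non-local map embeds FNGW isometrically into GW. The optimal number of layers for $q\ne2$ also remains open.

## A Technical Proofs

Sections A.1 and A.2 analyze the constructions. Section A.3 extracts an embedding of $\Omega$ from any lift, and Section A.4 uses it to bound the number of layers.

A coupling of two lifts is *layerwise* if it only joins equal layers. It is then given by $\Gamma((i,s),(j,s))=w_s\pi_s(i,j)$ for some $\pi_1,\dots,\pi_L\in\Pi(\boldsymbol p,\tilde{\boldsymbol p})$.

### A.1 Proof of Theorem 2.5: Elimination of Features

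The proof uses three lemmas. Let $J$ be the $N\times N$ matrix with all entries $1/N$.

**Lemma A.1 (Disjoint Expanders).** *For $T\ge1$ and $\lambda\in(0,1)$, there are $N\le81T/\lambda^2$, an integer $D$, and loopless digraphs $H_1,\dots,H_T$ on $[N]$ such that:*

- *each unordered pair carries at most one arc in total;*
- *each $H_c$ has all in-degrees and out-degrees equal to $D$;*
- *the adjacency matrix $A_c$ of $H_c$ satisfies $\|A_c/D-J\|_{\rm op}\le\lambda$.*

*Proof.* Let $r$ be the least odd power of $3$ with $r\ge8/\lambda^2+1$. Then $r\le81/\lambda^2$ and $r\equiv3\pmod4$. Put $D=(r-1)/2\ge4/\lambda^2$.

The Paley tournament on $\mathbb F_r$ has an arc $u\to v$ when $v-u$ is a nonzero square. It is $D$-regular, and its adjacency matrix satisfies $AA^{\mathsf T}=\frac{r+1}4I+\frac{r-3}4\mathbf 1\mathbf 1^{\mathsf T}$. Its nontrivial singular values are therefore $\sqrt{(D+1)/2}\le2\sqrt{D-1}<D$. In particular, the bipartite graph with biadjacency matrix $A$ is connected.

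By [16, Corollary 1.3], every connected $D$-regular bipartite graph has a $T$-sheeted covering whose new eigenvalues have absolute value at most $2\sqrt{D-1}$. Describe such a covering by permutations $\sigma_{uv}$ of $\mathbb Z_T$, one for each arc $u\to v$. On $\mathbb F_r\times\mathbb Z_T$, let $H_c$ have the arcs

$$(u,a)\to(v,\sigma_{uv}(a)+c)\qquad(u\to v,\ a\in\mathbb Z_T).$$

These digraphs are $D$-regular and arc-disjoint. No pair occurs in both directions, because the base is a tournament. Each $A_c$ is a column permutation of the biadjacency matrix of the covering, so its nontrivial singular values are at most $2\sqrt{D-1}\le\lambda D$. ∎

**Lemma A.2 (Multiplicative Mixing).** *Let $B$ be doubly stochastic with $\|B-J\|_{\rm op}\le\lambda$, where $\lambda\in(0,1)$. For all real numbers $a_t,b_s$,*

$$\frac1N\sum_{s,t}B_{st}|a_t-b_s|^q\ge(1-\varepsilon_q)\frac1{N^2}\sum_{s,t}|a_t-b_s|^q,$$

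*where $\varepsilon_q=\lambda$ for $q\le2$ and $\varepsilon_q=O_q(\lambda^{1/(q+1)})$ for $q>2$.*

*Proof.* Suppose $q\le2$. By Schoenberg's theorem [17], $(\mathbb R,|x-y|^{q/2})$ embeds isometrically in Hilbert space. So it suffices to treat vectors $a_t,b_s$ and exponent $2$. Let $\bar a,\bar b$ be their means and $V_a,V_b$ their variances. The left side equals

$$|\bar a-\bar b|^2+V_a+V_b-\frac2N\sum_{s,t}(B-J)_{st}\langle a_t-\bar a,b_s-\bar b\rangle .$$

The last term has absolute value at most $2\lambda\sqrt{V_aV_b}\le\lambda(V_a+V_b)$. The first three terms add up to the average on the right side, which proves this case.

Suppose $q>2$. View $a=a_t$ and $b=b_s$ as random variables, with $(s,t)$ distributed as $B/N$ or $J/N$. Both laws have uniform marginals. Put $m=\mathbb E_J|a-b|^q$ and translate $a,b$ together so that $\mathbb Eb=0$. Jensen's inequality gives $\mathbb E|a|^q\le m$, and hence $\mathbb E|b|^q\le2^qm$. Thus $G(x)=\Pr(|a|\ge x)+\Pr(|b|\ge x)$ satisfies $\int_0^\infty x^{q-1}G(x)\,dx=O_q(m)$. We use the identity

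$$|a-b|^q=q(q-1)\iint_{u<v}(v-u)^{q-2}\big(\mathbf 1_{a\le u}\mathbf 1_{b\ge v}+\mathbf 1_{b\le u}\mathbf 1_{a\ge v}\big)\,du\,dv .$$

For either product of indicators, the difference between $\mathbb E_B$ and $\mathbb E_J$ is their covariance under $B/N$. Complementing an event does not change the absolute covariance. We may therefore assume that the two events have probabilities $y\le G(|u|)$ and $y'\le G(|v|)$. The absolute covariance is at most $\min\{y,y',\lambda\sqrt{yy'}\}$.

Put $x=\max(|u|,|v|)$ and fix $\delta\in(0,1)$. Bound the covariance by $G(x)$ when $\min(|u|,|v|)\le\delta x$, and by $\lambda G(\delta x)$ otherwise. Since $v-u\le2x$,

$$\big|\mathbb E_B|a-b|^q-m\big|\le O_q(1)\int_0^\infty x^{q-1}\big(\delta G(x)+\lambda G(\delta x)\big)dx\le O_q(\delta+\lambda\delta^{-q})\,m .$$

Take $\delta=\lambda^{1/(q+1)}$. ∎

**Lemma A.3 (Separation of Layers).** *For edge weights of the form (2), the coupling $\Gamma'$ in Algorithm 1 is layerwise and costs no more than $\Gamma$.*

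*Proof.* Each layer has the same mass in both graphs. Its two uncovered marginals therefore have equal mass, so $\Gamma'$ is a layerwise coupling.

Let $m$ be the deleted mass and put $\beta=1-(1-m)^2\ge m^2$. Let $e_0$ be the cost of the pairs of retained matches. The offsets $3R(s+t)$ cancel under $\Gamma'$, so its cost is at most $e_0+R^q\beta$.

Now draw two independent matches from $\Gamma$, and let $\Delta,\Delta'$ be their differences of layer indices. The event $(\Delta,\Delta')\neq(0,0)$ has probability $\beta$. The part of it on which $\Delta+\Delta'=0$ has probability at most

$$2\Pr(\Delta>0)\Pr(\Delta<0)\le m^2/2\le\beta/2 .$$

When $\Delta+\Delta'\ne0$, the two edge weights differ by at least $3R-R=2R$. So $\Gamma$ costs at least $e_0+(2R)^q\beta/2\ge e_0+R^q\beta$. ∎

*Proof of Theorem 2.5.* Choose $\lambda=\varepsilon$ if $q\le2$. If $q>2$, choose a small $q$-dependent multiple of $\varepsilon^{q+1}$, so that $\varepsilon_q\le\varepsilon$. Lemma A.1 then gives the stated bounds on $L=N+S$. Define

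$$\mathcal N(\pi)=\sum_{i,j}\|F(i)-\tilde F(j)\|_q^q\,\pi(i,j),\qquad \mathcal E_c(\pi,\pi')=\sum_{i,j,k,l}|E_c(i,k)-\tilde E_c(j,l)|^q\,\pi(i,j)\pi'(k,l).$$

By the choice of $\kappa$ and $\kappa'$, a layerwise coupling has cost

$$\mathcal N(\bar\pi)+\sum_{c=1}^T\frac1{ND}\sum_{(s,t)\in H_c}\mathcal E_c(\pi_s,\pi_t),\qquad\bar\pi=\frac1N\sum_{s\le N}\pi_s .\tag{3}$$

Taking every $\pi_s$ equal to an optimal FNGW coupling proves the upper bound in (1).

For the lower bound, draw $i\sim\boldsymbol p$ and $l\sim\tilde{\boldsymbol p}$ independently. Given these, draw independently $j_s\sim\pi_s(i,\cdot)/p_i$ for each $s\le N$ and $k_t\sim\pi_t(\cdot,l)/\tilde p_l$ for each $t\le N$. For all $s,t$, the pairs $(i,j_s)$ and $(k_t,l)$ are independent, with laws $\pi_s$ and $\pi_t$. Hence

$$\mathcal E_c(\pi_s,\pi_t)=\mathbb E|a_t-b_s|^q,\qquad a_t=E_c(i,k_t),\quad b_s=\tilde E_c(j_s,l).$$

Here $a_t$ does not depend on $s$, and $b_s$ does not depend on $t$. Apply Lemma A.2 to each outcome and take expectations. By bilinearity,

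$$\frac1{ND}\sum_{(s,t)\in H_c}\mathcal E_c(\pi_s,\pi_t)\ge\frac{1-\varepsilon}{N^2}\sum_{s,t\le N}\mathcal E_c(\pi_s,\pi_t)=(1-\varepsilon)\,\mathcal E_c(\bar\pi,\bar\pi).$$

So (3) is at least $(1-\varepsilon)\,\mathcal E(g,\tilde g,\bar\pi)$. Together with Lemma A.3, this proves the decoding guarantee and the lower bound in (1). ∎

### A.2 Proofs of Propositions 2.6 and 2.7: Node Features and Simple Graphs

*Proof of Proposition 2.6.* Take $N=1$. Keep the node feature blocks of $h$, and replace the expander blocks by

$$h((i,1),(k,1))=L^{2/q}\,\big(E(i,k)+E(k,i)\big)/2 .$$

On undirected graphs, a layerwise coupling costs exactly $\mathcal E(g,\tilde g,\pi_1)$. Lemma A.3 concludes the proof. ∎

*Proof of Proposition 2.7.* Take the digraphs of Lemma A.1 with $\lambda=\varepsilon$. Choose distinct rationals $v_1,\dots,v_N\in(0,1/2)$ with sum $1$. Choose a rational $\eta>0$ such that the $2N$ numbers $v_s$ and $1-v_s$ are pairwise at least $4\eta$ apart.

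Use $N$ main layers of weight $\eta/N$ and $N$ anchor layers of weights $(1-\eta)v_s$. For $(s,t)\in H_c$, join $(i,s)$ to $(k,t)$ when $E_c(i,k)=1$. Join distinct anchor layers completely, and join main layer $s$ completely to anchor layer $s$. The resulting graph is simple. The weighted degree of a node is within $\eta$ of $v_s$ in main layer $s$, and within $\eta$ of $1-v_s$ in anchor layer $s$.

Let $m$ and $e_0$ be as in Lemma A.3. For any nodes $x,y$,

$$\sum_{x',y'}|C(x,x')-\tilde C(y,y')|\,\Gamma(x',y')\ge|\deg x-\deg y| .$$

The right side is at least $2\eta$ when $x$ and $y$ lie in different layers, so $\Gamma$ costs at least $e_0+2\eta m$. Under $\Gamma'$, a pair of matches costs nothing unless both lie in main layers, so $\Gamma'$ costs at most $e_0+2\eta m$.

Some optimal coupling is therefore layerwise. A layerwise coupling costs $2\eta^2D/N$ times (3), and the proof of Theorem 2.5 applies. Finally, split the layers into identical layers of a common weight. This leaves GW unchanged and keeps the graphs simple. ∎

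### A.3 Proof of Theorem 3.3: Optimal Distortion

For all lower bounds, we restrict to undirected graphs with one fixed node feature. A lift is then given by functions $f_{st}=f_{ts}:\Omega\to\mathbb R$.

A *random-label graph* has node masses $\boldsymbol p$ and a finitely supported law $\nu(i,k)=\nu(k,i)$ on $\Omega$ for each pair of nodes. For two such graphs, define $\mathrm{FNGW}(g,\tilde g)$ and $\mathrm{GW}(\Lambda g,\Lambda\tilde g)$ as follows. First replace each cost coefficient by its expectation under $\nu(i,k)\otimes\tilde\nu(j,l)$, and then minimize over couplings.

**Lemma A.4 (Random Labels).** *If (1) holds for undirected graphs, it holds for random-label graphs.*

*Proof.* Split each node of $g$ into $m$ equal copies. Draw a label independently for each unordered pair of copies, including the diagonal, from the corresponding law.

For each of the finitely many labels $z$ involved, let $X_z$ be the indicator matrix of label $z$ minus its expectation. Its entries are centered, bounded by $1$, and independent up to symmetry. Hence $\mathbb E\operatorname{tr}X_z^4=O(m^3)$. Some realization $g^m$ therefore has $\|X_z\|_{\rm op}=O(m^{3/4})$ for every $z$.

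Fix any random-label graph $\tilde g$. A coupling $\pi$ of $g^m$ and $\tilde g$ projects to a coupling of $g$ and $\tilde g$, and every coupling of the latter pair arises this way. The two costs differ by

$$\sum_{z,j,l}\gamma(z,j,l)\;\pi(\cdot,j)^{\mathsf T}X_z\,\pi(\cdot,l),$$

where the coefficients $\gamma$ and the number of terms do not depend on $m$. The entries of $\pi$ are at most $1/m$, so $|\pi(\cdot,j)|^2\le1/m$. The difference is thus $O(m^{-1/4})$, uniformly in $\pi$, and $\mathrm{FNGW}(g^m,\tilde g)\to\mathrm{FNGW}(g,\tilde g)$.

The same argument, summing also over the four layer indices, gives $\mathrm{GW}(\Lambda g^m,\Lambda\tilde g)\to\mathrm{GW}(\Lambda g,\Lambda\tilde g)$. Apply (1) to $(g^m,\tilde g^{m'})$, let $m'\to\infty$, and then let $m\to\infty$. ∎

**Lemma A.5 (Induced Embedding).** *An $\varepsilon$-accurate lift satisfies, for all $z,z'\in\Omega$,*

$$(1-\varepsilon)\,d_\Omega(z,z')^q\le\sum_{s,t}w_sw_t|f_{st}(z)-f_{st}(z')|^q\le d_\Omega(z,z')^q .$$

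*Proof.* Call the middle sum $\Phi$. Let $g$ have one node, whose loop has label $z'$ with probability $\tau$ and label $z$ otherwise. Let $\tilde g$ have one node with loop label $z$. Then $\mathrm{FNGW}(g,\tilde g)=\tau\,d_\Omega(z,z')^q$. The layerwise coupling costs $\tau\Phi$, so Lemma A.4 gives the first inequality.

Put $c_\tau=\min_x\{(1-\tau)|x|^q+\tau|x+1|^q\}$. By homogeneity, every real $y$ satisfies

$$(1-\tau)|f_{st}(z)-y|^q+\tau|f_{st}(z')-y|^q\ge c_\tau|f_{st}(z)-f_{st}(z')|^q .$$

Every coupling of the lifts thus costs at least $c_\tau\Phi$, so $c_\tau\Phi\le\tau\,d_\Omega(z,z')^q$. The minimizing $x$ satisfies $(1-\tau)|x|^q\le c_\tau\le\tau$. Hence $x\to0$ and $c_\tau/\tau\to1$ as $\tau\to0$, which gives the second inequality. ∎

*Proof of Theorem 3.3.* Rescale a lift of finite distortion so that it satisfies (1). By Lemma A.5, the map $z\mapsto((w_sw_t)^{1/q}f_{st}(z))_{s,t}$ embeds $\Omega$ in $\ell_q^{L^2}$ with no larger distortion.

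Conversely, take an embedding of $\Omega$ in $\ell_q^T$ that multiplies distances by factors in $[1/\Delta,1]$. Applying it to all edge features multiplies FNGW by a factor in $[\Delta^{-q},1]$. Compose with Theorem 2.5 and let $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 3.1: Lower Bounds

Here $q=2$. We first study linear lifts. Given vectors $\theta_{st}=\theta_{ts}\in\mathbb R^T$, put $Q=\sum_{s,t}\theta_{st}\theta_{st}^{\mathsf T}$. For two graphs and couplings $\pi_1,\dots,\pi_L$, put

$$\mathrm{Lin}=\sum_{s,t}\sum_{i,j,k,l}\big\langle\theta_{st},E(i,k)-\tilde E(j,l)\big\rangle^2\pi_s(i,j)\pi_t(k,l).$$

When $T$ is even, $P$ is an orthogonal projection of rank $T/2$, and $b\in\{\pm1\}^L$, put

$$\mathrm{gain}(P,b)=\sum_s\Big\|P^\perp\Big(\sum_tb_t\,\theta_{st}\theta_{st}^{\mathsf T}\Big)P\Big\|_* .$$

The next lemma shows that the layers can realize this gain by disagreeing, on graphs for which all ordinary couplings have the same cost. Its first part uses the classical fact that finitely many projections do not determine a measure (see [18]).

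**Lemma A.6 (Test Graphs).** *There are undirected graphs with features in the unit ball, and couplings $\pi_s$, with the following properties.*

(a) *If $L<T$, they can be chosen with $\mathrm{FNGW}>0$ and $\mathrm{Lin}=0$.*

(b) *If $T$ is even, then for any $P$ and $b$ they can be chosen with $\mathrm{FNGW}=1$ and with $\mathrm{Lin}$ arbitrarily close to $(\operatorname{tr}Q-2\,\mathrm{gain}(P,b))/T$.*

*Proof.* For a random vector $\xi$ with finitely many values, define a graph $G(\xi)$ as follows. It has a node of mass $\Pr(\xi=u)/2$ for each value $u$, and two sign nodes $\sigma=\pm1$ of mass $1/4$ each. The feature between $u$ and $\sigma$ is $\sigma u$. All other features are $0$.

To compare $G(\xi)$ with $G(\tilde\xi)$, let $\pi_s$ match the values by a coupling $(\xi_s,\tilde\xi_s)$, and match $\sigma$ with $b_s\sigma$. Since $\theta_{st}=\theta_{ts}$,

$$\mathrm{Lin}=\frac12\sum_{s,t}\mathbb E\big\langle\theta_{st},\xi_s-b_t\tilde\xi_s\big\rangle^2 .\tag{4}$$

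(a) Choose $v_s\neq0$ orthogonal to $\theta_{s1},\dots,\theta_{sL}$. The convolution of the signed measures $\delta_0-\delta_{v_s}$, over $s\in[L]$, has total mass $0$. It is nonzero, because its Fourier transform is a product of nonzero analytic functions. For each $s$, its image under $x\mapsto(\langle\theta_{st},x\rangle)_t$ vanishes.

Translate and scale this measure so that its support lies in $\{|x|\le1,\ x_1>0\}$. Let $\xi$ and $\tilde\xi$ be distributed as its normalized positive and negative parts. For each $s$, they can be coupled so that $\langle\theta_{st},\xi_s-\tilde\xi_s\rangle=0$ for all $t$. With $b\equiv1$, (4) vanishes. No nonzero feature of $G(\xi)$ occurs in $G(\tilde\xi)$, so $\mathrm{FNGW}>0$.

(b) Let $V$ be the range of $P$. Let $\xi$ and $\tilde\xi$ be uniform on the unit spheres of $V$ and $V^\perp$. Couple them by $\tilde\xi_s=O_s\xi_s$, where $O_s:V\to V^\perp$ is a linear isometry. Since $\mathbb E\,\xi\xi^{\mathsf T}=2P/T$, the right side of (4) is

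$$\frac{\operatorname{tr}Q}T-\frac2T\sum_{s,t}b_t\,\theta_{st}^{\mathsf T}O_sP\theta_{st}.$$

By the singular value decomposition, the $O_s$ can be chosen so that the last sum equals $\mathrm{gain}(P,b)$.

Now round $\xi$ and $\tilde\xi$ to fine finite nets of their spheres. This changes (4) arbitrarily little. The features of the two graphs are mutually orthogonal and have mean square $1/2$ in each graph. Every coupling therefore costs $1$. ∎

We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier in the following form [19, Theorem 2.11 and Lemma 2.13]. If $\sum_tZ_tZ_t^{\mathsf T}\preceq I$ and $\sum_tZ_t^{\mathsf T}Z_t\preceq I$, then for all matrices $Y_t$ and independent uniform signs $b_t$,

$$\sum_t\operatorname{tr}(Z_t^{\mathsf T}Y_t)\le\sqrt3\;\mathbb E_b\Big\|\sum_tb_tY_t\Big\|_* .\tag{5}$$

**Lemma A.7 (Size of the Gain).** *Let $T$ be even, $T/2\le\operatorname{tr}Q\le2T$ and $0<\eta\le1/128$. If $\mathrm{gain}(P,b)\le\eta T$ for all $P$ and $b$, then $L\ge cT/\eta^2$ for an absolute constant $c>0$.*

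*Proof.* Choose $P$ uniformly at random and put $U=P-P^\perp$. On symmetric matrices, the map $M\mapsto\mathbb E\,UMU$ is self-adjoint, fixes $I$, and commutes with orthogonal conjugation. The traceless symmetric matrices form an irreducible representation of the orthogonal group. So for some $a\in[-1,1]$,

$$\mathbb E\,UMU=aM+(1-a)\frac{\operatorname{tr}M}TI .\tag{6}$$

For a unit vector $u$, the fourth moments of the sphere give $a+(1-a)/T=\mathbb E\langle u,Uu\rangle^2=2/(T+2)$. Hence $a\le1/2$.

*Step 1: the layers are nearly isotropic.* Put $M_s=\sum_t\theta_{st}\theta_{st}^{\mathsf T}$ and $\mu_s=\operatorname{tr}M_s/T$. We have $M_s-UM_sU=2(PM_sP^\perp+P^\perp M_sP)$. By (6) and convexity,

$$\tfrac12\|M_s-\mu_sI\|_*\le\mathbb E\|M_s-UM_sU\|_*\le4\,\mathbb E\|P^\perp M_sP\|_* .$$

The hypothesis with $b\equiv1$ gives $\sum_s\|M_s-\mu_sI\|_*\le8\eta T$.

Let $\phi_{st}$ be the projection of $\theta_{st}$ onto the eigenspaces of $M_s$ with eigenvalue at most $2\mu_s$. Then

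$$\sum_t\phi_{st}\phi_{st}^{\mathsf T}\preceq2\mu_sI .\tag{7}$$

An eigenvalue $x>2\mu_s$ satisfies $x\le2(x-\mu_s)$. The positive eigenvalues of the traceless matrix $M_s-\mu_sI$ add up to half of its nuclear norm. Therefore $\sum_{s,t}|\theta_{st}-\phi_{st}|^2\le8\eta T$.

Call $(s,t)$ *good* if $|\phi_{st}|^2\ge\frac34|\theta_{st}|^2>0$. All other pairs satisfy $|\theta_{st}|^2\le4|\theta_{st}-\phi_{st}|^2$, so they contribute at most $32\eta T\le T/4$ to $\operatorname{tr}Q$. It follows that

$$\sum_{\rm good}|\phi_{st}|^2\ge3T/16 .\tag{8}$$

*Step 2: random signs produce a gain.* For good pairs we have $\mu_s>0$, and we set

$$Z_{st}=\frac{P^\perp\phi_{st}\phi_{st}^{\mathsf T}P}{|\phi_{st}|\sqrt{2\mu_s}} .$$

Set $Z_{st}=0$ otherwise. By (7), each family $(Z_{st})_t$ satisfies the hypotheses of (5). Take $Y_{st}=P^\perp\theta_{st}\theta_{st}^{\mathsf T}P$. For a good pair, omitting indices and using $\langle\theta,\phi\rangle=|\phi|^2$,

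$$|\phi|\sqrt{2\mu_s}\,\operatorname{tr}(Z^{\mathsf T}Y)=\langle\theta,P\phi\rangle\langle\theta,P^\perp\phi\rangle=\tfrac14\big(|\phi|^4-\langle\theta,U\phi\rangle^2\big).$$

By (6), the expectation of this quantity over $P$ is

$$\frac{1-a}4\Big(|\phi|^4-\frac{|\phi|^2|\theta|^2}T\Big)\ge\frac18\Big(1-\frac4{3T}\Big)|\phi|^4\ge\frac{|\phi|^4}{24}.$$

Apply (5) for each $s$, sum over $s$, and average over $P$. Hölder's inequality then gives

$$24\sqrt6\,\eta T\ \ge\ \sum_{\rm good}\frac{|\phi_{st}|^3}{\sqrt{\mu_s}}\ \ge\ \frac{\big(\sum_{\rm good}|\phi_{st}|^2\big)^{3/2}}{\big(\sum_{\rm good}\mu_s\big)^{1/2}}\ \ge\ \frac{(3T/16)^{3/2}}{\sqrt{2L}} .$$

The last step uses (8) and $\sum_{s,t}\mu_s=L\operatorname{tr}Q/T\le2L$. Rearranging proves the lemma. ∎

We now pass from linear lifts to arbitrary ones.

*Proof of Theorem 3.1, part 1.* By Lemma A.5, every $f_{st}$ is Lipschitz. By Rademacher's theorem, all of them are differentiable at some interior point $z_0$ of $\Omega$. Put $\theta_{st}=\sqrt{w_sw_t}\,\nabla f_{st}(z_0)$. Lemma A.5 gives $(1-\varepsilon)I\preceq Q\preceq I$.

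Take two undirected graphs with features in the unit ball, and replace each feature $x$ by $z_0+\delta x$. This multiplies FNGW by $\delta^2$, and a layerwise coupling of the lifts costs $\delta^2\,\mathrm{Lin}+o(\delta^2)$. Letting $\delta\to0$ in (1) gives

$$\mathrm{Lin}\ge(1-\varepsilon)\,\mathrm{FNGW}.\tag{9}$$

By Lemma A.6(a), $L\ge T$. This also settles the case $\varepsilon>1/64$, for $c$ small enough.

Let $\varepsilon\le1/64$. If $T$ is odd, restrict the test features and the $\theta_{st}$ to the first $T-1$ coordinates. We may thus assume that $T$ is even. Lemma A.6(b) and (9) give $\mathrm{gain}(P,b)\le\varepsilon T/2$ for all $P$ and $b$. Apply Lemma A.7 with $\eta=\varepsilon/2$. ∎

*Proof of part 2.* Restrict $\Omega$ to the three points, and identify their plane with $\mathbb R^2$, with the centroid at $0$. Each $f_{st}$ extends uniquely to an affine function. Put $\theta_{st}=\sqrt{w_sw_t}\,\nabla f_{st}$. A quadratic form on $\mathbb R^2$ is determined by its values on the three sides of the triangle, so Lemma A.5 gives $\|Q-I\|_{\rm op}=O_\Omega(\varepsilon)$.

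Fix $\delta>0$ such that the triangle contains the closed disc of radius $\delta$ about $0$. In the graphs of Lemma A.6(b), replace each feature $x$ by the random label with mean $\delta x$. For independent random vectors,

$$\mathbb E|Z-\tilde Z|^2=|\mathbb EZ-\mathbb E\tilde Z|^2+\operatorname{Var}Z+\operatorname{Var}\tilde Z .$$

The new FNGW distance is therefore $\delta^2+v$, where $v=O_\Omega(1)$ is the sum of the mean label variances of the two graphs.

Applying Lemma A.5 to two independent copies of a label $Z$ gives $\sum_{s,t}w_sw_t\operatorname{Var}f_{st}(Z)\le\operatorname{Var}Z$. So the layerwise coupling costs at most $\delta^2\,\mathrm{Lin}+v$. By Lemma A.4,

$$\mathrm{Lin}\ge1-\varepsilon-\varepsilon v/\delta^2 .$$

Hence $\mathrm{gain}(P,b)=O_\Omega(\varepsilon)$ for all $P$ and $b$. Lemma A.7 with $T=2$ proves the claim for $\varepsilon$ below a threshold that depends on $\Omega$. For larger $\varepsilon$, use $L\ge1$ and decrease $c_\Omega$. ∎

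*Proof of part 3.* Rescale so that distinct labels are at distance $1$, and fix a label $z_0$. For each other label $z$, put

$$x_s(z)=\big(\sqrt{w_sw_t}\,(f_{st}(z)-f_{st}(z_0))\big)_{t}\in\mathbb R^L .$$

By Lemma A.5, $\sum_s|x_s(z)|^2\le1$.

Take a $\frac15$-net of the unit sphere of $\mathbb R^L$ with at most $11^L$ points. Partition the unit ball into cells according to $\lfloor5\sqrt L\,|x|\rfloor$ and a net point nearest to $x/|x|$, giving $0$ an arbitrary direction. There are at most $(5\sqrt L+1)11^L$ cells. Two points $x,x'$ in the same cell satisfy

$$|x-x'|^2\le\Big(\frac1{5\sqrt L}+\frac{2|x|}5\Big)^2\le\frac2{25L}+\frac{8|x|^2}{25}.$$

Suppose that $K-1>L(5\sqrt L+1)11^L$. By counting linear constraints, some nonzero signed measure on $\Omega\setminus\{z_0\}$ vanishes on the preimage of every cell under every $x_s$. Its normalized positive and negative parts $\rho,\tilde\rho$ have disjoint supports. For each $s$, they admit a coupling $(z_s,\tilde z_s)$ under which $x_s(z_s)$ and $x_s(\tilde z_s)$ lie in the same cell.

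Let $g$ have a hub of mass $1/2$ and a leaf of mass $\rho(z)/2$ for each $z$ in the support of $\rho$. Give the pair formed by the hub and the leaf $z$ the label $z$, and give all other pairs the label $z_0$. Define $\tilde g$ in the same way from $\tilde\rho$. Since the supports are disjoint, $\mathrm{FNGW}(g,\tilde g)\ge1/2$.

In layer $s$, match the two hubs and couple the leaves by $(z_s,\tilde z_s)$. This gives

$$\mathrm{GW}(\Lambda g,\Lambda\tilde g)\le\frac12\sum_s\mathbb E|x_s(z_s)-x_s(\tilde z_s)|^2\le\frac12\Big(\frac2{25}+\frac8{25}\Big)=\frac15,$$

which contradicts (1) for $\varepsilon\le1/2$. Therefore $K-1\le L(5\sqrt L+1)11^L$, and so $L\ge c\log K$. ∎
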